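# A Short Proof of Uniform Convergence for Generalized Nonparametric Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bonhomme and Robin estimate the densities of independent latent factors in a linear model with known loadings, and bound the uniform error of their estimator almost surely. We give a short, self-contained proof of that bound. Along a fixed direction of integration, the error of the estimator is controlled by the *average* error of the empirical characteristic function and its first two derivatives. Jensen's inequality bounds this average, so no empirical process theory is needed. We keep the original rank condition and the original conditions on characteristic functions and trimming. Finite fourth moments replace exponential moments.

**JEL codes:** C13, C14.

**Keywords:** Factor models, deconvolution, empirical characteristic function, uniform convergence.

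## 1 Introduction

This paper concerns the model $\mathbf Y=\mathbf A\mathbf X$, in which $L$ measurements are known linear combinations of $K$ independent, unobserved factors. Bonhomme and Robin (2010, BR hereafter) estimate the characteristic function (c.f.) of each factor by integrating second derivatives of the empirical log-c.f. of $\mathbf Y$ along a line. They then recover the density by a trimmed Fourier inversion. Their main result, Theorem 2, is an almost sure bound on the uniform error of this density estimator. (Numbered references to BR are to the version of October 2008.) Our purpose is to prove it by elementary means.

BR build on the identification argument of Székely and Rao (2000), and on the estimators of Horowitz and Markatou (1996) and Li and Vuong (1998). Their proof starts from a uniform law of large numbers over growing cubes of frequencies. This takes sample-dependent covering numbers, an inequality from Pollard (1984) based on symmetrization, and a Chernoff bound requiring exponential moments. The ratios that make up the estimator are then expanded one by one.

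The closest later work deals with repeated measurements of a single variable, where sharper rates are available. Kurisu and Otsu (2022) dispense with exponential moments by using a maximal inequality for the multivariate empirical c.f. process. The univariate inequality of this type, due to Neumann and Reiß (2009, Theorem 4.1), rests on bracketing entropy. Chen and Zhang (2024) improve the resulting rates. Comte and Kappus (2015) bound the mean integrated squared error by integrals over frequencies and take advantage of the decay of the target c.f., as we do. They modify the estimator, however, to keep its denominator away from zero.

Our proof skips the uniform law. The estimator is an integral along a line, so an integrated error bound suffices as long as the denominator stays away from zero. The same integrated bound also controls the denominator, because the empirical c.f. is exact at the origin and its gradient is one of the quantities being integrated. Finally, an exponential moment bound that holds at each frequency passes to any average over frequencies, with no loss, by Jensen's inequality.

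The probabilistic tools are not new. The bound at one frequency is a crude form of the self-normalized inequalities of Bercu and Touati (2008, Lemma B.1) and Delyon (2009), and we prove the form we use. Integrating such a bound against a fixed measure is standard in PAC-Bayesian analysis (e.g., Catoni, 2007). Our contribution is to show that these tools suffice for BR's theorem, with the estimator unchanged and with only four moments.

Sections 2 and 3 set out the assumptions and the estimator. Section 4 states the results, among which Corollary 1 is BR's Theorem 2. Section 5 concludes. The appendix contains complete proofs.

## 2 Model and assumptions

For a vector, a matrix, or a list of these, $|\cdot|$ is the largest modulus of an entry. We write $\mathbf A_k$ for column $k$ of $\mathbf A$ and $\mathbb E_N$ for the sample mean. The operator vech stacks the entries of a symmetric matrix on or below the diagonal.

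**Assumption A1** *The observations $\mathbf Y_1,\mathbf Y_2,\dots$ are i.i.d. copies of $\mathbf Y=\mathbf A\mathbf X$, where $\mathbf A$ is a known $L\times K$ matrix and $X_1,\dots,X_K$ are independent, centered and square integrable.*

**Assumption A2** *For every $k$, the c.f. $\varphi_{X_k}$ vanishes nowhere on $\mathbb R$.*

**Assumption A3** *The matrix $\mathbf Q=[\operatorname{vech}(\mathbf A_1\mathbf A_1^{\mathrm T}),\dots,\operatorname{vech}(\mathbf A_K\mathbf A_K^{\mathrm T})]$ has rank $K$.*

**Assumption A4** $\mathbb E|\mathbf Y|^4<\infty$.

These four assumptions are maintained throughout.

**Remark 1.** Each is implied by BR's assumption with the same number. Their A4 asks that all products of two or three measurements have a moment generating function near zero.

## 3 Identification and estimation

This section recalls BR's construction.

### 3.1 Identifying restrictions

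Collect the c.f. of $\mathbf Y$, its gradient and its Hessian in

$$
m(\mathbf t)=\big(\varphi_{\mathbf Y},\nabla\varphi_{\mathbf Y},\nabla\nabla^{\mathrm T}\varphi_{\mathbf Y}\big)(\mathbf t)
=\mathbb E\Big[\big(1,\,i\mathbf Y,\,-\mathbf Y\mathbf Y^{\mathrm T}\big)e^{i\mathbf t^{\mathrm T}\mathbf Y}\Big].
\tag{1}
$$

Fix a factor $k$. Let $\mathbf Q_k^-$ be row $k$ of a left inverse of $\mathbf Q$, and define

$$
\Phi(a,\mathbf b,\mathbf c)=\mathbf Q_k^-\operatorname{vech}\left(\frac{\mathbf c}{a}-\frac{\mathbf b\mathbf b^{\mathrm T}}{a^2}\right),\qquad a\neq0 .
$$

By A1 and A2, $\varphi_{X_j}=\exp\kappa_{X_j}$, where $\kappa_{X_j}$ is twice continuously differentiable and $\kappa_{X_j}(0)=\kappa_{X_j}'(0)=0$. Independence gives $\varphi_{\mathbf Y}(\mathbf t)=\exp\sum_j\kappa_{X_j}(\mathbf t^{\mathrm T}\mathbf A_j)$. At $(a,\mathbf b,\mathbf c)=m(\mathbf t)$, the matrix inside vech is the Hessian of this exponent, namely $\sum_j\kappa_{X_j}''(\mathbf t^{\mathrm T}\mathbf A_j)\mathbf A_j\mathbf A_j^{\mathrm T}$. Hence $\Phi(m(\mathbf t))=\kappa_{X_k}''(\mathbf t^{\mathrm T}\mathbf A_k)$.

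Choose a direction $\boldsymbol\theta$ with $\boldsymbol\theta^{\mathrm T}\mathbf A_k\ne0$, and put $\mathbf u=\boldsymbol\theta/(\boldsymbol\theta^{\mathrm T}\mathbf A_k)$. Since $\mathbf u^{\mathrm T}\mathbf A_k=1$, Taylor's formula yields

$$
\kappa_{X_k}(\tau)=\int_0^\tau(\tau-v)\,\Phi\big(m(v\mathbf u)\big)\,dv .
\tag{2}
$$

### 3.2 The estimator

Define $\widehat m$, with first entry $\widehat\varphi_{\mathbf Y}$, by putting $\mathbb E_N$ in place of $\mathbb E$ in (1). The estimators are

$$
\widehat\kappa_{X_k}(\tau)=\int_0^\tau(\tau-v)\,\Phi\big(\widehat m(v\mathbf u)\big)\,dv,
\qquad \widehat\varphi_{X_k}=\exp\widehat\kappa_{X_k},
\tag{3}
$$

$$
\widehat f_{X_k}(x)=\frac1{2\pi}\int_{-T_N}^{T_N}\varphi_H\!\left(\frac{\tau}{T_N}\right)e^{-i\tau x}\,\widehat\varphi_{X_k}(\tau)\,d\tau .
\tag{4}
$$

Here $T_N\to\infty$ is a nonrandom trimming parameter, and $\varphi_H$ is bounded, measurable and zero outside $[-1,1]$. These are BR's equations (20), (21) and (23), with the double integral written as a single one.

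BR take $\varphi_H$ to be the Fourier transform of a kernel $H$ of even order $q\geq 2$. Thus $\int(1+|v|^q)|H(v)|dv<\infty$, $\int H=1$, and $\int v^jH(v)dv=0$ for $1\le j<q$. Taylor's formula then gives a constant $C_H$ such that

$$
|1-\varphi_H(s)|\le C_H\,s^q .
\tag{5}
$$

## 4 Asymptotic theory

Let $\lambda_N=\sqrt{\ln N/N}$. Until Section 4.3 the direction is fixed, as it is in BR's Theorem 2.

### 4.1 Characteristic functions

Apart from the strong law of large numbers, the following lemma is the only probabilistic input.

**Lemma 1** *For any sequence of nonrandom probability measures $\mu_N$ on $\mathbb R^L$,*

$$
\int|\widehat m(\mathbf t)-m(\mathbf t)|\,d\mu_N(\mathbf t)=O(\lambda_N)\quad a.s.
$$

We apply it to the uniform distribution on the segment of integration. The denominator on that segment is measured by

$$
\gamma(T)=\min_{|v|\le T}|\varphi_{\mathbf Y}(v\mathbf u)|\in(0,1].
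$$

**Theorem 1** *Suppose that $r_N=T_N^2\lambda_N/\gamma(T_N)^3$ tends to zero. Then, almost surely, $\widehat\varphi_{X_k}$ is well defined on $[-T_N,T_N]$ for all large $N$, and*

$$
\sup_{|\tau|\le T_N}\left|\frac{\widehat\varphi_{X_k}(\tau)}{\varphi_{X_k}(\tau)}-1\right|=O(r_N).
$$

BR express their bounds through a decreasing, integrable $g:\mathbb R^+\to[0,1]$ satisfying $|\varphi_{\mathbf Y}(\mathbf t)|\ge g(|\mathbf t|)$ outside a compact set. On that set $|\varphi_{\mathbf Y}|$ has a positive minimum, whereas $g$ tends to zero. Therefore

$$
\min_{|\mathbf t|\le T}|\varphi_{\mathbf Y}(\mathbf t)|\ge g(T)\quad\text{for all large }T.
\tag{6}
$$

In particular, $\gamma(T)\ge g(|\mathbf u|T)$ for large $T$. Since $|\varphi_{X_k}|\le1$, Theorem 1 contains BR's Theorem 1 for a single direction.

### 4.2 Density functions

When $\varphi_{X_k}$ is integrable, $f_{X_k}$ denotes the continuous density of $X_k$.

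**Theorem 2** *Suppose that $\varphi_{X_k}$ is integrable and that $r_N\to0$. Then*

$$
\sup_x\big|\widehat f_{X_k}(x)-f_{X_k}(x)\big|\le O(r_N)+b_N\quad a.s.,
$$

*where*

$$
b_N=\frac1{2\pi}\int\left|1-\varphi_H\!\left(\frac\tau{T_N}\right)\right||\varphi_{X_k}(\tau)|\,d\tau .
$$

Under (5), dominated convergence gives $b_N\to0$, so the estimator is then uniformly consistent. We now state BR's theorem in its original form.

**Corollary 1 (BR, Theorem 2)** *Let $\widetilde g:\mathbb R^+\to[0,1]$ be decreasing and integrable, with $|\varphi_{\mathbf X}(\boldsymbol\tau)|\ge\widetilde g(|\boldsymbol\tau|)$ for large $|\boldsymbol\tau|$, and set $g(t)=\widetilde g(L|\mathbf A|t)$. Let $h_k:\mathbb R^+\to[0,1]$ be integrable, with $|\varphi_{X_k}(\tau)|\le h_k(|\tau|)$ for all $\tau$. Let $H$ be a kernel of even order $q\ge2$ whose Fourier transform vanishes outside $[-1,1]$. Take $T_N=BN^{\delta/2}$ with $B,\delta>0$, and $\varepsilon_N=\ln N/\sqrt N$. If*

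$$
R_N=\frac{T_N^3\varepsilon_N}{g(T_N)^3}\to0,
$$

*then there is a constant $C$ such that, almost surely, for all large $N$,*

$$
\sup_x\big|\widehat f_{X_k}(x)-f_{X_k}(x)\big|
\le O(R_N)+\frac{C}{T_N^q}\int_{-T_N}^{T_N}v^qh_k(|v|)\,dv+2\int_{T_N}^{\infty}h_k(v)\,dv .
\tag{7}
$$

**Remark 2.** BR's $\varepsilon_N$ carries a constant factor, which does not affect (7). In their equation (25) they also absorb the length $|\mathbf u|$ into $g$. With that convention, or whenever $|\mathbf u|\le1$, we have $r_N\le R_N/(T_N\sqrt{\ln N})$ for large $N$, so Theorem 2 has a smaller stochastic term than (7). Corollary 1 does not rely on the convention and holds for every direction.

**Special cases.** Take $\varphi_H=\mathbf 1_{[-1,1]}$ in Theorem 2, and suppose that $|\varphi_{X_k}(\tau)|=O(|\tau|^{-\alpha})$ with $\alpha>1$. Then $b_N=O(T_N^{1-\alpha})$.

In the ordinary smooth case, $1/\gamma(T)=O(T^{\beta})$. The choice $T_N=\lambda_N^{-1/(1+3\beta+\alpha)}$ gives

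$$
\sup_x\big|\widehat f_{X_k}(x)-f_{X_k}(x)\big|=O\left(\Big(\frac{\ln N}{N}\Big)^{\frac{\alpha-1}{2+6\beta+2\alpha}}\right)\quad a.s.
$$

The corresponding exponent of $1/N$ in BR is $(\alpha-1)/(4+6\beta+2\alpha)$.

In the supersmooth case, $1/\gamma(T)=O\big(T^{\beta_0}\exp(\beta T^{1/\beta_1})\big)$ with $\beta,\beta_1>0$. Theorem 2 applies to $T_N=(\delta\ln N)^{\beta_1}$ when $0<\delta<1/(6\beta)$. It returns BR's rate $(\ln N)^{-\beta_1(\alpha-1)}$.

### 4.3 Averaging over directions

BR's Theorem 1 also covers the estimator $\widehat\varphi^{\,W}_{X_k}=\exp\int\widehat\kappa_{X_k}\,dW(\boldsymbol\theta)$, which averages (3) over a probability distribution $W$ of directions. Their footnote 33 calls for support conditions on $W$ without specifying them. We require $|\mathbf u|$ to be bounded. This extension is not used in Sections 4.1 and 4.2.

**Theorem 3** *Suppose that $\mathbf u=\boldsymbol\theta/(\boldsymbol\theta^{\mathrm T}\mathbf A_k)$ is essentially bounded under $W$. Let $g:\mathbb R^+\to[0,1]$ be decreasing and integrable, with $|\varphi_{\mathbf Y}(\mathbf t)|\ge g(|\mathbf t|)$ for large $|\mathbf t|$. Take $T_N=BN^{\delta/2}$ with $B,\delta>0$. If*

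$$
r_N^W=T_N^2\lambda_N\int g(T_N|\mathbf u|)^{-3}\,dW(\boldsymbol\theta)\to0,
$$

*then the conclusion of Theorem 1 holds for $\widehat\varphi^{\,W}_{X_k}$, with $r^W_N$ in place of $r_N$. If $\varphi_{X_k}$ is integrable, the conclusion of Theorem 2 holds likewise for the associated density estimator.*

## 5 Conclusion

BR's uniform bound for factor densities follows from a bound on the average error of three empirical moments along a segment. That average controls the denominator of the estimator as well as its numerator. The argument needs four moments, and it allows any nonrandom trimming sequence $T_N\to\infty$ with $r_N\to0$. We do not claim that the rates are optimal, and we have not treated data-driven trimming.

# APPENDIX

Throughout, $Z=1+|\mathbf Y|^2$, so that $\mathbb EZ^2<\infty$ by A4. Orders of magnitude of random quantities hold almost surely.

## A Proof of Lemma 1

Let $\xi_{\mathbf t}$ be the real or imaginary part of one entry of $(1,i\mathbf Y,-\mathbf Y\mathbf Y^{\mathrm T})e^{i\mathbf t^{\mathrm T}\mathbf Y}$. There are finitely many such parts, so it suffices to treat one. Note that $|\xi_{\mathbf t}|\le Z$, and put

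$$
D_N(\mathbf t)=\mathbb E_N\xi_{\mathbf t}-\mathbb E\xi_{\mathbf t},\qquad V_N=\mathbb E_NZ^2+\mathbb EZ^2 .
$$

(i) For all real $x$ we have $e^{x-x^2}\le1+x+x^2$. Indeed, $e^x\le1+x+x^2$ when $x\le1$, and $e^{x-x^2}<1$ when $x>1$. Taking $x=\pm\lambda_N\xi_{\mathbf t}$ gives

$$
\mathbb E\exp\big(\pm\lambda_N\xi_{\mathbf t}-\lambda_N^2Z^2\big)
\le1\pm\lambda_N\mathbb E\xi_{\mathbf t}+\lambda_N^2\mathbb EZ^2
\le\exp\big(\pm\lambda_N\mathbb E\xi_{\mathbf t}+\lambda_N^2\mathbb EZ^2\big).
$$

Multiplying over the $N$ independent observations, we get $\mathbb E\exp\big(\pm N\lambda_ND_N(\mathbf t)-N\lambda_N^2V_N\big)\le1$. Add the two signs and use $N\lambda_N^2=\ln N$:

$$
\mathbb E\,N^{|D_N(\mathbf t)|/\lambda_N-V_N}\le2\qquad\text{for every }\mathbf t .
$$

(ii) Let $\overline D_N=\int|D_N|\,d\mu_N$. Because $V_N$ does not depend on $\mathbf t$, Jensen's inequality and Tonelli's theorem give $\mathbb E\,N^{\overline D_N/\lambda_N-V_N}\le2$. By Markov's inequality, for $N\geq2$ and $s>0$,

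$$
\Pr\big\{\overline D_N>\lambda_N(V_N+s)\big\}\le2N^{-s}.
\tag{8}
$$

Take $s=2$ and apply the Borel-Cantelli lemma. Since $V_N=O(1)$ by the strong law of large numbers, $\overline D_N=O(\lambda_N)$. ∎

## B Proof of Theorem 1

Write $T=T_N$ and $\gamma=\gamma(T_N)$. By Lemma 1,

$$
I_N=\int_{-T}^{T}|\widehat m(v\mathbf u)-m(v\mathbf u)|\,dv=O(T\lambda_N).
$$

(i) As $\widehat\varphi_{\mathbf Y}(0)=\varphi_{\mathbf Y}(0)=1$, we have for all $|v|\le T$

$$
|\widehat\varphi_{\mathbf Y}(v\mathbf u)-\varphi_{\mathbf Y}(v\mathbf u)|
=\left|\int_0^v\mathbf u^{\mathrm T}\big(\nabla\widehat\varphi_{\mathbf Y}-\nabla\varphi_{\mathbf Y}\big)(s\mathbf u)\,ds\right|
\le L|\mathbf u|\,I_N .
$$

For large $N$ this is at most $\gamma/2$, because $T\lambda_N/\gamma\le r_N\to0$. In particular, (3) is well defined on $[-T,T]$.

(ii) For such $N$ and $|v|\le T$, every point $(a,\mathbf b,\mathbf c)$ of the segment joining $m(v\mathbf u)$ to $\widehat m(v\mathbf u)$ satisfies

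$$
|a|\ge\gamma/2,\qquad |\mathbf b|,|\mathbf c|\le\max(\mathbb EZ,\mathbb E_NZ)=O(1).
$$

The partial derivatives of $\Phi$ are fixed linear combinations of $1/a$, $b_\ell/a^2$, $c_{\ell j}/a^2$ and $b_\ell b_j/a^3$. Hence they are $O(\gamma^{-3})$ on the segment, uniformly in $v$. The mean value inequality, together with (2) and (3), yields

$$
\sup_{|\tau|\le T}|\widehat\kappa_{X_k}(\tau)-\kappa_{X_k}(\tau)|\le T\cdot O(\gamma^{-3})\cdot I_N=O(r_N).
$$

(iii) Finally, $\widehat\varphi_{X_k}/\varphi_{X_k}=\exp(\widehat\kappa_{X_k}-\kappa_{X_k})$, and $|e^z-1|\le2|z|$ for complex $|z|\le1$. ∎

## C Proofs of Theorem 2 and Corollary 1

**Theorem 2.** Let $e_N=|\widehat\varphi_{X_k}/\varphi_{X_k}-1|$. Subtracting the Fourier inversion formula for $f_{X_k}$ from (4) gives

$$
\sup_x\big|\widehat f_{X_k}(x)-f_{X_k}(x)\big|
\le\frac{\sup|\varphi_H|}{2\pi}\int_{-T_N}^{T_N}e_N(\tau)\,|\varphi_{X_k}(\tau)|\,d\tau+b_N .
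\tag{9}
$$

The integral is $O(r_N)$ by Theorem 1 and the integrability of $\varphi_{X_k}$. ∎

**Corollary 1.** (i) By (5),

$$
b_N\le\frac{C_H}{2\pi T_N^q}\int_{-T_N}^{T_N}v^qh_k(|v|)\,dv+\frac1\pi\int_{T_N}^\infty h_k(v)\,dv .
\tag{10}
$$

The argument for (6) shows that $\min_{|\boldsymbol\tau|\le T}|\varphi_{\mathbf X}(\boldsymbol\tau)|\ge\widetilde g(T)$ for large $T$. Moreover, $\varphi_{\mathbf Y}(\mathbf t)=\varphi_{\mathbf X}(\mathbf A^{\mathrm T}\mathbf t)$ and $|\mathbf A^{\mathrm T}\mathbf t|\le L|\mathbf A||\mathbf t|$. So (6) holds for the present $g$. If $|\mathbf u|\le1$, then $r_N\le R_N$ for large $N$, and (7) follows from Theorem 2 and (10).

(ii) If $|\mathbf u|>1$, we use Theorem 1 at two trimming levels. First, $\gamma(T_N/|\mathbf u|)\ge g(T_N)$ for large $N$, so $e_N=O(R_N)$ uniformly on $|\tau|\le T_N/|\mathbf u|$.

Second, fix an integer $M$ with $M^{\delta/2}\ge|\mathbf u|$. For large $N$ we have $\gamma(T_N)\ge g(T_{MN})$ and $\lambda_N\le\sqrt M\,\varepsilon_{MN}$, so $r_N=O(R_{MN})\to0$. Thus eventually $e_N\le1$ on $|\tau|\le T_N$.

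Together, these two bounds give

$$
e_N(\tau)\le O(R_N)+\left(\frac{|\mathbf u|\,\tau}{T_N}\right)^q\qquad\text{uniformly on }|\tau|\le T_N .
$$

Inserting this and (10) into (9) proves (7), with $C=(C_H+|\mathbf u|^q\sup|\varphi_H|)/(2\pi)$. ∎

## D Proof of Theorem 3

Let $\rho$ be the essential supremum of $|\mathbf u|$ under $W$. The denominator must now be controlled on a possibly infinite family of lines. For this extension only, we use a grid.

(i) For some fixed $p$ and all large $N$, the cube $|\mathbf t|\le\rho T_N$ has a grid of mesh at most $\lambda_N$ with at most $N^p$ points. Apply (8), with $s=p+2$, to the point mass at each grid point. A union bound and the Borel-Cantelli lemma give $|\widehat m-m|=O(\lambda_N)$ uniformly on the grid. The Lipschitz constant of $\widehat m-m$ is at most $L\big(\mathbb E_N[Z|\mathbf Y|]+\mathbb E[Z|\mathbf Y|]\big)=O(1)$. Hence

$$
\sup_{|\mathbf t|\le\rho T_N}|\widehat m(\mathbf t)-m(\mathbf t)|=O(\lambda_N).
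\tag{11}
$$

(ii) Since $W\{|\mathbf u|>\rho/2\}>0$, the condition $r_N^W\to0$ implies $\lambda_N/g(\rho T_N/2)\to0$. For a fixed integer $M$ with $M^{\delta/2}\ge2$, it follows that

$$
\frac{\lambda_N}{g(\rho T_N)}\le\frac{\sqrt M\,\lambda_{MN}}{g(\rho T_{MN}/2)}\to0 .
$$

Also, $\mathbf u^{\mathrm T}\mathbf A_k=1$ forces $|\mathbf u|\ge1/(L|\mathbf A|)$. By (6) and (11), for large $N$ we therefore have

$$
|\varphi_{\mathbf Y}(v\mathbf u)|\ge g(T_N|\mathbf u|),\qquad
|\widehat\varphi_{\mathbf Y}(v\mathbf u)-\varphi_{\mathbf Y}(v\mathbf u)|\le\tfrac12\,g(T_N|\mathbf u|),
$$

simultaneously for all $|v|\le T_N$ and all directions with $|\mathbf u|\le\rho$.

(iii) Step (ii) of Appendix B now applies with $g(T_N|\mathbf u|)$ in place of $\gamma$, and with $I_N=O(T_N\lambda_N)$ by (11). It gives

$$
\sup_{|\tau|\le T_N}|\widehat\kappa_{X_k}(\tau)-\kappa_{X_k}(\tau)|\le O(1)\,T_N^2\lambda_N\,g(T_N|\mathbf u|)^{-3},
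$$

where the $O(1)$ term does not depend on the direction. Integrating against $W$ and exponentiating, as in step (iii) of Appendix B, bounds the relative error of $\widehat\varphi^{\,W}_{X_k}$ by $O(r_N^W)$. The density bound follows from (9). ∎
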